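# The Exact Efficiency Bound for Heavy-tailed AR Models with Unspecified Volatility and Unknown Quantile Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately a heavy-tailed AR model can be estimated when its noise is an unspecified volatility times an i.i.d. innovation with no location restriction. The existing estimator of the coefficients $\theta_0$, and of the probability $\tau_0$ that the noise is negative, uses only the signs of the noise. We find a continuum of further bounded moment equations that involve neither the volatility nor the innovation density. They give an asymptotically normal estimator whose covariance for $\theta_0$ is at most $J_0/J$ times the existing one, where $J_0$ is the information in a sign and $J\ge J_0$ is a new information number. For symmetric innovations, or under a condition on Mellin transforms, the covariance is the exact local asymptotic minimax bound. In the symmetric case $J$ is the full Fisher information. Otherwise it can be an arbitrarily small fraction of the usual semiparametric information, which is then not attainable locally uniformly. A closed form is obtained for Cauchy innovations.

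*MSC:* 62M10, 62G20, 62F12. *Keywords:* GARCH, heavy tails, local asymptotic minimax, Mellin transform, scale mixture.

## 1. Introduction

Returns on exchange rates and equities are typically skewed and heavy-tailed, and their scale changes persistently over time. A standard description is
$$y_t=Z_{t-1}^\top\theta_0+\varepsilon_t,\qquad \varepsilon_t=\sigma_t\eta_t,\qquad t=1,\dots,n, \tag{1.1}$$
where $Z_{t-1}=(1,Y_{t-1}^\top)^\top$, $Y_{t-1}=(y_{t-1},\dots,y_{t-p})^\top$, the $\eta_t$ are i.i.d. with density $f$, and $\sigma_t>0$ is determined by the past.

When $\sigma_t$ is parametric, efficient estimation is well understood; see Drost, Klaassen and Werker (1997). When it is unspecified, one usually fixes the location of $\eta_t$. For example, Zhu and Ling (2015) assume a zero median and apply the self-weighting of Ling (2005). Efficiency bounds are available under a given quantile restriction (Komunjer and Vuong, 2010) and under a given finite set of moment restrictions (Sueishi, 2026).

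She, Dai and Ling (2025), hereafter SDL, showed that no location restriction is needed. Variation in $\sigma_t$ identifies both $\theta_0$ and $\tau_0=P(\eta_t\le0)$, and a two-step quantile procedure estimates them at the rate $n^{-1/2}$. All these quantile methods rely on the sign of $\varepsilon_t$, the only feature of a noise term that is invariant to its scale. This raises a question that seems not to have been studied. *If both $\sigma_t$ and $f$ are unrestricted, do the signs carry all the usable information? If not, how much is there?*

This paper answers the question in three parts.

- *Find the missing moment equations.* An exchange identity produces bounded equations that need no estimate of $\sigma_t$ or $f$ (Section 3). Under a condition on Mellin transforms, they span all bounded estimating functions that are unbiased at every scale (Theorem 4.1).

- *Construct an estimator that uses them.* It is asymptotically normal under an arbitrarily small fractional moment (Theorem 5.1). It is at least as efficient as the SDL estimator for every choice of their weights. The gain is strict whenever the two tails of $\eta_t$ are Pareto-like with a common index.

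- *Prove a matching lower bound.* Theorem 6.1 gives the exact local minimax risk, allowing infinite information in some directions. The bound can differ both from the sign bound and from the one suggested by the usual tangent-space calculation (Section 7).

Several ideas are borrowed. Estimating functions that are unbiased for every value of an incidental parameter are studied by Amari and Kawanabe (1997), Bonhomme (2012), and Bonhomme, Jochmans and Weidner (2026). There the density given the incidental parameter is parametric, whereas here it is unknown. Signed Mellin transforms go back to Zolotarev (1957). Reaching efficiency through a growing set of moments follows Newey (1988). Ritov and Bickel (1990) and Robins and Ritov (1997) showed that a rough nuisance function can imitate independent noise and defeat a tangent-space bound, and our lower bound uses that device.

Section 2 states the assumptions and Section 3 constructs the estimator. Section 4 studies the information in the new moments. Sections 5 and 6 give the limit theory and the minimax bound, and Section 7 contains examples. Proofs are in the Appendix.

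We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_1$ for the norm of $L^1(\mathbb R)$, and $\pi\phi=\int\phi\,d\pi$. Constants $C$ may change from line to line. We put $\vartheta=(\theta^\top,\tau)^\top$, $\lambda_0=\tau_0(1-\tau_0)$ and $f_c(x)=f(x/c)/c$.

## 2. Models and Assumptions

The *reference model* is that of SDL. In it $\sigma_t=\sigma_t(t/n)$, where $\sigma_t(s)=\sigma(s,\eta_{t-1},\eta_{t-2},\dots)$. Let $\sigma^{*l}_t(s)$ be obtained by replacing $\eta_{t-l}$ with an independent copy.

**Assumption 2.1.** The AR polynomial has no zero in the closed unit disc, and $\theta_0$ is interior to a known compact set $\Theta$.

**Assumption 2.2.** For some $\alpha\in(0,1]$, $\kappa<1$ and $\underline\sigma>0$, we have $\sigma_t(s)\ge\underline\sigma$, $E|\eta_t|^\alpha+E|Y_0|^\alpha<\infty$, and
$$E\sigma_t(s)^\alpha\le C,\qquad E|\sigma_t(s)-\sigma_t(s')|^\alpha\le C|s-s'|^\alpha,\qquad E|\sigma_t(s)-\sigma_t^{*l}(s)|^\alpha\le C\kappa^l .$$

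**Assumption 2.3.** The density $f$ is positive and absolutely continuous. Its score $\psi=-f'/f$ has $I=E\psi^2(\eta_t)<\infty$, and $\|f'(\cdot+x)-f'\|_1\le C|x|^{c_0}$ for some $c_0\in(0,1]$.

Let $y_t(s)$ be the stationary solution of (1.1) with volatility $\sigma_t(s)$. Let $\pi$ be the law of $(s,\log\sigma_0(s),y_{-1}(s),y_{-2}(s),\dots)$, with $s$ uniform on $[0,1]$. We regard $\sigma$, $Z$ and $X=Z/\sigma$ as functions on this space.

**Assumption 2.4.** Under $\pi$, $\sigma$ is not constant, and it is almost surely a function of $(s,y_{-1},y_{-2},\dots)$.

The second requirement is invertibility, which holds for the standard GARCH model. Invertibility, $I<\infty$ and the set $\Theta$ are the additions to the conditions of SDL. Given $I<\infty$, the last bound in Assumption 2.3 follows from their Lipschitz condition on $f'$ by truncating the integral. We do not need their condition $\alpha>1/2$ or their identification condition on the weights.

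A meaningful efficiency statement must also cover models near the reference. A *model* $P$ is any process of the form (1.1) with coefficient $\theta_P$, absolutely continuous innovation density $f_P$, and **any** positive predictable volatility. Let $\tau_P=P(\eta_t\le0)$. Set $y_t=0$ for $t\le-p$, and let $\pi_n$ be the empirical law of
$$(t/n,\log\sigma_t,y_{t-1},y_{t-2},\dots),\qquad t=1,\dots,n.$$
Fix a bounded metric $d$ for weak convergence on $\mathbb R^{\mathbb N}$. The neighbourhood $\mathcal N_n(\rho)$ consists of the models with
$$|\theta_P-\theta_0|+\|f_P-f\|_1+\|f_P'-f'\|_1+E_P\,d(\pi_n,\pi)\le\rho,\qquad \frac1n\sum_{t=1}^nE_P\sigma_t^{-2}\le2\underline\sigma^{-2}. \tag{2.1}$$

A sequence $P_n$, with parameters $\vartheta_n$ and densities $f_n$, *converges* if $P_n\in\mathcal N_n(\rho_n)$ for some $\rho_n\to0$. It *converges polynomially* if, in addition, for some $c>0$,
$$\|f_n-f\|_1+\|f_n'-f'\|_1\le Cn^{-c},\qquad E|\pi_n\phi-\pi\phi|\le Ck^2n^{-c}. \tag{2.2}$$
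Here $\phi$ is any function of the first $k$ coordinates that is bounded by one and 1-Lipschitz in each coordinate.

**Lemma 2.1.** *Under Assumptions 2.1–2.3, the reference model converges polynomially.*

## 3. Volatility-free Estimation Strategies

### 3.1. The exchange identity

Let $\eta,\eta'$ be i.i.d., and put $\varepsilon=\sigma\eta$ and $\varepsilon'=\sigma'\eta'$ for positive constants $\sigma,\sigma'$. Exchanging $\eta$ and $\eta'$ exchanges the two signs and preserves the product $\varepsilon\varepsilon'$. Hence, for every bounded $H$,
$$E[\{\operatorname{sgn}(\varepsilon)-\operatorname{sgn}(\varepsilon')\}H(\varepsilon\varepsilon')]=0, \tag{3.1}$$
whatever $\sigma$, $\sigma'$ and $f$ may be. The choice $H=1$ gives the sign restriction.

In a GARCH model the later scale depends on the earlier innovation, so (3.1) does not apply directly. However, the kernels $H(x)=|x|^{i\omega}$ factorize, and this restores a martingale structure. Define
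$$M_\pm(z)=E\{|\eta|^z1(\pm\eta>0)\},\qquad g_z(x)=|x|^z\{M_-(z)1(x>0)-M_+(z)1(x<0)\},$$
and $\chi^\pm_\omega(x)=|x|^{i\omega}1(\pm x>0)$. For any predictable volatility and any real $\omega$,
$$E\{\chi^\pm_\omega(\varepsilon_t)\mid\mathcal F_{t-1}\}=\sigma_t^{i\omega}M_\pm(i\omega),\qquad E\{g_{i\omega}(\varepsilon_t)\mid\mathcal F_{t-1}\}=0. \tag{3.2}$$
The function $g_0(x)=\tau_0-1(x\le0)$, $x\neq0$, is the quantile score.

By (3.2), the two conditional means always lie on the same complex line. A $2\times2$ determinant therefore eliminates $\sigma_t$ and $f$ at once.

### 3.2. Estimation procedure

Let $\omega_1,\omega_2,\dots$ run through the rationals, with $|\omega_l|\le l$. Let $a_1,a_2,\dots$ run through the finitely supported rational sequences, with $\sum_j|a_{lj}|\le l$ and $a_{lj}=0$ for $j>l$. Repetitions are allowed. In the spirit of Bierens (1982), take the instruments
$$w_l=e^{-|Z|^2}\cos\Big(a_{l1}+a_{l2}s+\sum_{j\ge1}a_{l,j+2}\,y_{-j}\Big),$$
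and let $w_{lt}$ be their values at $(t/n,y_{t-1},y_{t-2},\dots)$.

**Lemma 3.1.** *Suppose that Assumptions 2.1–2.4 hold.*

*(i) If $e^{-|Z|^2}\phi\in L^1(\pi)$ and $\pi(w_l\phi)=0$ for all $l$, then $\phi=0$ almost surely.*

*(ii) If $\delta\ne0$, then $\delta^\top X$ is not almost surely constant.*

Part (ii) is essentially Lemma 3.1 of SDL. Now put
$$m_l(\vartheta)=\frac1n\sum_{t=1}^nw_{lt}\{\tau-1(y_t\le Z_{t-1}^\top\theta)\},\qquad A^\pm_l(\theta,\omega)=\frac1n\sum_{t=1}^nw_{lt}\chi^\pm_\omega(y_t-Z_{t-1}^\top\theta).$$
For an integer $K$, let the vector $m(\vartheta)$ consist of $m_1,\dots,m_K$ and the real and imaginary parts of the *exchange moments*
$$(A_j^+A_l^--A_j^-A_l^+)(\theta,\omega_k),\qquad j,l,k\le K. \tag{3.3}$$
Each exchange moment is a weighted double sum of the kernel in (3.1), but it is computed from single sums.

In the first step, $\tilde\vartheta_n$ minimizes $\sum_{l\le K}2^{-l}m_l^2(\vartheta)$ over the grid $(\Theta\times[0,1])\cap n^{-1/2}\mathbb Z^{p+2}$.

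For the second step, let $\hat D$ have columns $\sqrt n\{m(\tilde\vartheta_n)-m(\tilde\vartheta_n+\mathbf e_i/\sqrt n)\}$, where the $\mathbf e_i$ are the unit vectors. Let $\hat\Omega=n^{-1}\sum_t\hat\Psi_t\hat\Psi_t^\top$. Here $\hat\Psi_t$ consists of the summands of the $m_l$ and the real and imaginary parts of
$$w_{jt}(\chi^+A_l^--\chi^-A_l^+)-w_{lt}(\chi^+A_j^--\chi^-A_j^+),$$
evaluated at $\tilde\vartheta_n$, the frequency $\omega_k$ and the $t$th residual. Define
$$\hat W=(\hat\Omega+K^{-1}\mathrm{Id})^{-1},\qquad \hat B=(\hat D^\top\hat W\hat D)^{+}\hat D^\top\hat W,\qquad \hat\vartheta_n=\tilde\vartheta_n+\hat B\,m(\tilde\vartheta_n), \tag{3.4}$$
where the superscript $+$ denotes the Moore–Penrose inverse.

## 4. Completeness and Information of the Exchange Moments

Let $\mathcal G\subset L^2(f)$ be the closed span of the real and imaginary parts of $g_{i\omega}$, $\omega\in\mathbb R$. Let $\psi_*$ be the projection of $\psi$ on $\mathcal G$, and define
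$$J=E\psi_*^2(\eta).$$
The following condition is used to show that nothing has been missed. The limit theory of (3.4) does not require it.

**Assumption 4.1.** For some $\beta>0$, $f(x)\le C(1+|x|)^{-1-2\beta}$, and $M_+$ and $M_-$ have no common zero in the strip $\mathbb S=\{-1/2<\operatorname{Re}z<\beta\}$.

Section 7 verifies it for shifted normal and Student laws. Put $\mathbb K=L^2((1+|x|^{1+2\beta})dx)$.

**Theorem 4.1.** *Suppose that Assumptions 2.3 and 4.1 hold. If $\phi\in L^2(f)$ is orthogonal to $\mathcal G$, then $\phi f$ is a limit in $\mathbb K$ of finite real combinations of the densities $f_c$. Consequently, $\mathcal G$ contains every bounded $g$ such that $Eg(c\eta)=0$ for all $c>0$.*

There are two natural benchmarks for $J$. With the scale score $\psi_s(x)=x\psi(x)-1$, they are
$$J_0=\frac{f^2(0)}{\lambda_0},\qquad J_1=I-\frac{(E\psi\psi_s)^2}{E\psi_s^2}.$$
The first is the information in a sign. The second comes from the usual tangent-space calculation. That calculation perturbs $\sigma_t$ by factors $1+O(n^{-1/2})$, and so removes only $\psi_s$ from $\psi$.

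**Theorem 4.2.** *Suppose that Assumption 2.3 holds and $E|\eta|^\alpha<\infty$.*

*(i) $J_0\le J\le I$, and $J\le J_1$ if $E\psi_s^2<\infty$.*

*(ii) If $f$ is symmetric about zero, then $J=I$.*

*(iii) If, for some $\nu\in(0,\infty)$, both $M_+(z)$ and $M_-(z)$ are finite on $(0,\nu)$ and tend to infinity as $z\uparrow\nu$, then $J>J_0$.*

In the symmetric case $J/J_0=I/\{4f^2(0)\}$. This ratio is unbounded over mixtures of two well-separated normal laws.

For $h=(\delta^\top,b)^\top$, define the information form
$$\mathcal I(h)=J\operatorname{Var}_\pi(\delta^\top X)+\{b-f(0)\pi(\delta^\top X)\}^2/\lambda_0. \tag{4.1}$$
With heavy tails, $X$ need not be square integrable. We set $\mathcal I(h)=\infty$ unless $\delta$ lies in the subspace $\mathcal L=\{\delta:\delta^\top X\in L^2(\pi)\}$.

Let $\Pi$ be the orthogonal projection on $\mathcal L$, and put $\bar X=\pi(\Pi X)$ and $\Sigma=\operatorname{Var}_\pi(\Pi X)$. Define $V$ by $a^\top Va=\sup_h\{2a^\top h-\mathcal I(h)\}$. Its blocks are
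$$V_{\theta\theta}=\Sigma^+/J,\qquad V_{\theta\tau}=f(0)\Sigma^+\bar X/J,\qquad V_{\tau\tau}=\lambda_0+f^2(0)\bar X^\top\Sigma^+\bar X/J. \tag{4.2}$$

## 5. Asymptotic Theory of $\hat\theta_n$ and $\hat\tau_n$

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.4 hold.*

*(i) There are $K_0$ and matrices $V_K\to V$ such that, for each fixed $K\ge K_0$ and along every converging sequence of models,*
$$\sqrt n(\hat\vartheta_n-\vartheta_n)\xrightarrow{d}N(0,V_K).$$

*(ii) If $K=\lceil\log n\rceil$, then along every polynomially converging sequence, and in particular in the reference model,*
$$\sqrt n(\hat\vartheta_n-\vartheta_n)\xrightarrow{d}N(0,V).$$

*In both cases $\hat B\hat\Omega\hat B^\top$ converges in probability to the limiting covariance.*

Thus standard errors require no bootstrap. In part (ii), contrasts $a^\top\theta_0$ with $a\perp\mathcal L$ are estimated at a rate faster than $n^{-1/2}$.

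**Corollary 5.1.** *Suppose also that the conditions of SDL hold. Let $\Gamma_1$ and $\gamma_1^2$ be the asymptotic covariances of their estimators of $\theta_0$ and $\tau_0$. For every admissible choice of their weights,*
$$V_{\theta\theta}\le\frac{J_0}{J}\,\Gamma_1,\qquad V_{\tau\tau}-\lambda_0\le\frac{J_0}{J}(\gamma_1^2-\lambda_0).$$

## 6. The Minimax Bound

Let $\ell\ge0$ be bounded, continuous and symmetric, with convex sublevel sets. Define
$$R_n(\rho)=\inf_{T_n}\sup_{P\in\mathcal N_n(\rho)}E_P\,\ell\{\sqrt n(T_n-\vartheta_P)\},$$
where the infimum is over all estimators.

**Theorem 6.1.** *Suppose that Assumptions 2.1–2.4 hold, and that either $f$ is symmetric about zero or Assumption 4.1 holds. Then*
$$\lim_{\rho\downarrow0}\liminf_{n\to\infty}R_n(\rho)=\lim_{\rho\downarrow0}\limsup_{n\to\infty}R_n(\rho)=\int\ell\,dN(0,V).$$
*The same is true if the supremum is restricted to models in which each $\sigma_t$ is a nonrandom function of the observed past.*

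**Remark 6.1.** The least favourable models multiply the volatility by factors far from one at a small fraction of unknown dates. This mixes the dilations $f_c$ into the innovation law. By Theorem 4.1, such mixtures can imitate all of $\psi-\psi_*$, and not just its component along $\psi_s$. Roughness in calendar time is not needed: for a stationary reference, the construction gives time-homogeneous recursions.

**Remark 6.2.** The bound concerns unspecified volatility. It does not exclude better estimators under parametric or smoothness restrictions on $\sigma_t$. For an asymmetric $f$ that violates Assumption 4.1, Theorem 5.1 still holds, but we do not prove that $V$ is optimal.

## 7. Examples

**Theorem 7.1.** *(i) Assumption 4.1 holds for every shifted normal law and every shifted Student law with $\nu\ge1$ degrees of freedom.*

*(ii) For a shifted Cauchy law, $J_1/I=\sin^2(\pi\tau_0)$, whereas*
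$$\frac JI=\sin^3(\pi\tau_0)\int_{-\infty}^\infty\frac{d\omega}{\cosh(\pi\omega)\cosh\{(1-2\tau_0)\pi\omega\}}.$$

*(iii) For $\eta\sim N(a,1)$, $J_1=2/(2+a^2)$, whereas*
$$\frac{f^2(0)}{Eg_1^2(\eta)}\le J\le\frac{24}{a^4+13a^2+24}.$$

In both families, $J<J_1$ as soon as $\tau_0\ne1/2$, and $J/J_1\to0$ as $\tau_0\to0$. Some values follow.

| Innovation | $\tau_0$ | $J_0/I$ | $J/I$ | $J_1/I$ |
|---|---|---|---|---|
| Normal | 0.50 | 0.637 | 1 | 1 |
| Normal | 0.30 | 0.576 | between 0.856 and 0.868 | 0.879 |
| Cauchy | 0.50 | 0.811 | 1 | 1 |
| Cauchy | 0.25 | 0.270 | $1-2^{-1/2}\approx0.293$ | 0.500 |

The first two rows are innovation laws from the simulations of SDL. For these, Corollary 5.1 reduces the asymptotic variances for $\theta_0$ by at least 36% and 32%. Finite-sample performance is not studied here.

## Appendix: Proofs

### A.1. A volatility recursion and Lemmas 2.1 and 3.1

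Fix $\gamma\in(0,\alpha/2]$ and consider
$$y_t=Z_{t-1}^\top\theta_0+\varsigma_te_t,\qquad \varsigma_t=\max(v_t,\,q_t|\Pi Z_{t-1}|),\qquad e_t=\Lambda_t\eta_t. \tag{A.1}$$
The pairs $(\Lambda_t,\eta_t)$ are i.i.d., with $E|e_t|^{2\gamma}\le2E|\eta_t|^{2\gamma}$. The inputs $v_t\ge\underline\sigma$ and $q_t\in[0,q_*]$ are predictable.

Choose a norm $\|\cdot\|$ in which the companion matrix is a strict contraction. Powers not exceeding one are subadditive. Hence there are a small $q_*>0$ and a $\kappa_1<1$, depending only on $(\theta_0,\gamma,f)$, such that
$$E\|Y_t\|^{2\gamma}\le\kappa_1E\|Y_{t-1}\|^{2\gamma}+C(1+Ev_t^{2\gamma}).$$
For a second solution, marked by primes,
$$|\varsigma_t-\varsigma_t'|\le|v_t-v_t'|+q_*|Y_{t-1}-Y'_{t-1}|+|Z'_{t-1}||q_t-q_t'|.$$
With $q_*$ and $\kappa_1$ chosen to serve the exponent $\gamma$ as well, the Cauchy–Schwarz inequality gives
$$\begin{aligned}E\|Y_t-Y_t'\|^\gamma&\le\kappa_1E\|Y_{t-1}-Y'_{t-1}\|^\gamma+C\Delta_t,\\ E|\varsigma_t-\varsigma_t'|^\gamma&\le CE\|Y_{t-1}-Y'_{t-1}\|^\gamma+C\Delta_t.\end{aligned} \tag{A.2}$$
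Here $\Delta_t=E|v_t-v_t'|^\gamma+(E|q_t-q_t'|^{2\gamma})^{1/2}+E|e_t-e_t'|^\gamma$. The constant $C$ depends on the solutions only through the $2\gamma$th moments of $v_t'$ and $Y_{t-1}'$.

**Lemma A.1.** *Let $v_t(s)$ and $q_t(s)$ be stationary functions of the earlier pairs that obey the three moment bounds of Assumption 2.2 with exponent $2\gamma$. Then (A.1) has a stationary causal solution for each fixed $s$.*

*If (A.1) is run with $s=t/n$ from an initial value with a finite $2\gamma$th moment, then the empirical law of $(t/n,\Lambda_t,\log\varsigma_t,y_{t-1},\dots)$ satisfies the second bound in (2.2). The limit is the law of its stationary counterpart with $s$ uniform.*

*Proof.* By (A.2), backward iterates are Cauchy in $L^\gamma$, which gives the stationary solution. Iterating (A.2) also bounds the expected $\gamma$th power of the change in $(\log\varsigma_t,y_t)$. For some $\kappa_2<1$, the bound is

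- $C(n^{-\gamma}+\kappa_2^t)$ when the process is replaced by the stationary solution at $s=t/n$;
- $C|s-s'|^\gamma$ when $s$ is replaced by $s'$;
- $C\kappa_2^l$ when the pair at time $t-l$ is resampled.

Let $\phi_t$ be the value of $\phi$ on the stationary solution at $s=t/n$. By the first two bounds, the empirical mean differs from $n^{-1}\sum\phi_t$ by $O(k^2n^{-\gamma})$ in $L^1$. Likewise $n^{-1}\sum E\phi_t$ is within $O(kn^{-\gamma})$ of the limit.

By the third bound, the martingale projection of $\phi_t$ at time $t-l$ has $L^2$ norm at most $C\min(1,\kappa_2^{(l-k)/2})$; see Wu (2005). For fixed $l$ these projections are orthogonal in $t$. Summing over $l$ bounds the standard deviation of $n^{-1}\sum\phi_t$ by $Ckn^{-1/2}$. ∎

*Proof of Lemma 2.1.* Take $\Lambda_t=1$, $q_t=0$ and $v_t(s)=\sigma_t(s)$. ∎

*Proof of Lemma 3.1.* (i) By Assumption 2.4, $\phi$ is a function of $(s,y_{-1},\dots)$. All finite-dimensional Fourier transforms of the finite measure $e^{-|Z|^2}\phi\,d\pi$ in these coordinates vanish. So the measure is zero.

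(ii) If $\delta^\top Z=c\sigma$, then $\delta^\top Z$ has constant sign. Since $(y_{-1},\dots,y_{-p})$ has a positive density, only the intercept of $\delta$ can be nonzero. As $\sigma$ is not constant, the intercept vanishes too. ∎

### A.2. Proof of Theorem 4.1

For $k\in\mathbb K$ put $K_\pm(z)=\int_0^\infty x^zk(\pm x)dx$. By the Plancherel and Paley–Wiener theorems, $k\mapsto(K_+,K_-)$ is an isomorphism of complex $\mathbb K$ onto $H^2(\mathbb S)^2$. Here $H^2(\mathbb S)$ consists of the analytic functions with uniformly bounded $L^2$ norms on vertical lines. In this space, norm-bounded pointwise convergence implies weak convergence.

The image of $f_c$ is $c^zM$, where $M=(M_+,M_-)$. Let $\mathbb M$ be the closed span of these images.

*Step 1: $HM\in\mathbb M$ for every bounded analytic $H$ on $\mathbb S$.* The function $H_\epsilon(z)=H((1-\epsilon)z)e^{\epsilon z^2}$ is analytic on a wider strip and has Gaussian decay. Fourier inversion and a contour shift give
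$$H_\epsilon(z)=\int c^z\mu(dc),\qquad \int(c^{-1/2}+c^\beta)|\mu|(dc)<\infty.$$
Since $\|f_c\|_{\mathbb K}\le C(c^{-1/2}+c^\beta)$, we have $H_\epsilon M\in\mathbb M$. Also $H_\epsilon M\to HM$ weakly as $\epsilon\to0$, and $\mathbb M$ is weakly closed.

*Step 2: $M_+$ has no singular inner factor.* We use the canonical factorization, after mapping $\mathbb S$ conformally onto the disc (Duren, 1970, Chapter 2). The function $M_+$ is bounded and analytic on a wider strip with the same midline $\operatorname{Re}z=z_*$. Let $w<w'$ be the two widths.

As $M_+$ continues across both boundary lines, its singular measure can charge only $\pm i\infty$. A mass at $+i\infty$ would give
$$|M_+(z_*+i\omega)|\le C\exp(-ce^{\pi\omega/w}),\qquad\omega>0.$$
Map the wider strip to the right half-plane by $\zeta=e^{-i\pi(z-z_*)/w'}$. We would obtain a bounded analytic function that is $O(\exp(-c\zeta^{w'/w}))$ on the positive axis. Such a function vanishes identically, by the Phragmén–Lindelöf principle. This contradicts $M_+(0)>0$. The point $-i\infty$ is treated in the same way.

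*Step 3: division by $M$.* Let $k=\phi f$, which lies in $\mathbb K$ by the bound on $f$. Orthogonality to $\mathcal G$ says that $K_+M_-=K_-M_+$ on the imaginary axis, and hence on $\mathbb S$. Since there is no common zero,
$$H=K_+/M_+=K_-/M_-$$
is analytic on $\mathbb S$.

Splitting the defining integral at $x=1$ writes $K_+$ as a sum of two half-plane Hardy functions. Thus $|K_+|^2$ has a harmonic majorant, and $K_+$ corresponds to an $H^2$ function of the disc. The Blaschke factor of $M_+$ divides $K_+$, and by Step 2 its remaining factor is outer. Therefore $H$ belongs to the Smirnov class.

Let $O_j$ be the outer function with boundary modulus $\min(1,j/|H|)$ and $O_j(0)>0$. Then $|O_j|\le1$, $O_j\to1$ pointwise, and $|O_jH|\le j$ by Smirnov's maximum principle. By Step 1, $O_j(K_+,K_-)=O_jHM\in\mathbb M$. A weak limit gives $(K_+,K_-)\in\mathbb M$. Taking real parts of the approximating combinations proves the first claim.

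For the second, let $\phi$ be $g$ minus its projection on $\mathcal G$. The functional $k\mapsto\int gk$ is continuous on $\mathbb K\subset L^1$ and vanishes at every $f_c$. Hence $E\phi^2=\int g\phi f=0$. ∎

### A.3. Proof of Theorem 4.2

(i) We have $g_0\in\mathcal G$, $Eg_0\psi=f(0)$ and $Eg_0^2=\lambda_0$, so $J_0\le J\le I$. Integration by parts gives $E\chi^\pm_\omega\psi_s=i\omega M_\pm(i\omega)$. Hence $\psi_s\perp\mathcal G$, and $J\le J_1$.

(ii) Here $g_{i\omega}(x)=M_+(i\omega)\operatorname{sgn}(x)|x|^{i\omega}$, and the zeros of $M_+$ are isolated. By Fourier uniqueness, $\mathcal G$ consists of all odd functions in $L^2(f)$. It therefore contains $\psi$.

(iii) If $E|\eta|^{2z_0}<\infty$, then $z\mapsto g_z$ is an analytic $L^2(f)$-valued function on $-1/2<\operatorname{Re}z<z_0$. By analytic continuation, $g_z\in\mathcal G$ for $0<z<z_0$. For such $z$, integration by parts gives
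$$Eg_z\psi=z\{M_+(z-1)M_-(z)+M_-(z-1)M_+(z)\},\qquad Eg_zg_0=M_+(z)M_-(z). \tag{A.3}$$
If $J=J_0$, then $\psi_*=f(0)g_0/\lambda_0$, and therefore
$$\frac{zM_+(z-1)}{M_+(z)}+\frac{zM_-(z-1)}{M_-(z)}=\frac{f(0)}{\lambda_0}.$$
This holds for small $z>0$, and so on $(0,\nu)$ by analyticity. The left side tends to zero as $z\uparrow\nu$, a contradiction. ∎

### A.4. Proofs of Theorem 5.1 and Corollary 5.1

Put $X_t=Z_{t-1}/\sigma_t$. By (2.1), uniformly in $l$,
$$n^{-1}\sum_tE\{|w_{lt}|(1+|X_t|^2)\}\le C. \tag{A.4}$$
Also $\sup|f_n-f|\le\|f_n'-f'\|_1\to0$.

*Step 1: the first-step estimator.* Let $F$ and $F_n$ be the distribution functions of $f$ and $f_n$. Set
$$G_l(h)=\pi[w_l\{\tau_0+b-F(\delta^\top X)\}],\qquad G_{nl}(h)=\pi_n[w_l\{\tau_n+b-F_n(\delta^\top X)\}].$$
By Lemma 3.1, the $G_l$ have no common zero other than $h=0$. Their derivatives at zero have no common null direction either. Thus the continuous extensions of $G_l(ru)/r$ to $[0,R]\times\{|u|=1\}$ have no common zero. Take $R$ larger than the diameter of $\Theta\times[0,1]$. By compactness, there are $K_0$ and $c>0$ such that
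$$|G(h)|_*\ge3c|h|\qquad(|h|\le R,\ K\ge K_0),$$
where $|G|_*^2=\sum_{l\le K}2^{-l}G_l^2$.

For $l\le K_0$, the derivative of $G_{nl}$ converges in probability to that of $G_l$, uniformly on $|h|\le R$. Indeed, (A.4) allows $X$ to be truncated, and the truncated integrands are bounded and equicontinuous. Since $G_{nl}(0)=0$, we obtain $|G_n(h)|_*\ge2c|h|$ on this ball with probability tending to one.

Each $m_l(\vartheta_n+h)-G_{nl}(h)$ is an average of bounded martingale differences. By the Burkholder and Jensen inequalities, $\sqrt n|m(\vartheta_n+h)-G_n(h)|_*$ has a bounded moment of order $p+3$, uniformly in $h$ and $K$. Sum Markov's inequality over the grid. With probability at least $1-C/L$, every grid point with $\sqrt n|h|\ge L$ then satisfies
$$|m(\vartheta_n+h)-G_n(h)|_*\le c|h|.$$
At those points $\sqrt n|m|_*\ge cL$. At the grid point nearest $\vartheta_n$ we have $\sqrt n|m|_*=O_p(1)$. Hence $\tilde h=\sqrt n(\tilde\vartheta_n-\vartheta_n)=O_p(1)$.

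*Step 2: linear expansion.* Call a term *negligible* if its $L^1$ norm is $o(1)$ in case (i), or $O(n^{-c})$ for some $c>0$ in case (ii). The bound must be uniform over indices up to $K$ and over bounded nonrandom $h$. Multiplication by a power of $K$ preserves negligibility.

Fix $\omega=\omega_k$ and put $u_j=w_j\sigma^{i\omega}$. Then $\pi_nu_j-\pi u_j$ is negligible. So is $\pi_n(u_jX)-\pi(u_jX)$, because truncating $1/\sigma$ at level $L$ costs $O(1/L)$ by (A.4). In case (ii), take $L$ to be a small power of $n$.

At $\theta_n+\delta/\sqrt n$, the residual is $\sigma_t(\eta_t-\delta^\top X_t/\sqrt n)$. For $\chi=\chi_\omega^\pm$ we have $|\chi(u-x)-\chi(u)|\le CK\min(1,|x/u|)$. This bound and Assumption 2.3 give, respectively,
$$\begin{gathered}\int|\chi(u-x)-\chi(u)|^2f_n(u)du\le CK^2|x|,\\ \Big|\int\{\chi(u-x)-\chi(u)\}f_n(u)du+xE\chi\psi\Big|\le|x|\,\|f_n'-f'\|_1+C|x|^{1+c_0}.\end{gathered} \tag{A.5}$$

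Let $M_{n\pm}$ denote $M_\pm(i\omega)$ computed from $f_n$, and put
$$N_j^\pm=\sqrt n\{A_j^\pm(\theta_n+\delta/\sqrt n,\omega)-M_{n\pm}\,\pi_nu_j\}.$$
Split $N_j^\pm$ into a martingale and its compensator. The compensator is at most $\|f_n'\|_1\,\pi_n|w_j\delta^\top X|$, so $N^\pm_j$ is bounded in $L^2$. By (A.4) and (A.5), up to a negligible term,
$$N_j^\pm=n^{-1/2}\sum_tu_{jt}\{\chi^\pm_\omega(\eta_t)-M_{n\pm}\}-\pi(u_j\delta^\top X)\,E\chi_\omega^\pm\psi.$$
In the determinant, the leading terms cancel exactly:
$$\begin{aligned}\sqrt n(A_j^+A_l^--A_j^-A_l^+)={}&(\pi_nu_l)(M_{n-}N_j^+-M_{n+}N_j^-)-(\pi_nu_j)(M_{n-}N_l^+-M_{n+}N_l^-)\\&+n^{-1/2}(N_j^+N_l^--N_j^-N_l^+).\end{aligned}$$

Under $\pi\otimes f$, let $\Psi$ consist of the entries $w_lg_0(\eta)$ and the real and imaginary parts of $\{(\pi u_l)u_j-(\pi u_j)u_l\}g_{i\omega}(\eta)$. Define
$$S_h=\delta^\top X\psi(\eta)-b\,g_0(\eta)/\lambda_0,\qquad Dh=E\Psi S_h,\qquad \Omega=E\Psi\Psi^\top.$$
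The exchange entries contribute nothing to the $b$ column of $D$, because their weights have $\pi$-mean zero.

Let $\Psi_{nt}$ be $\Psi$ evaluated at time $t$, with each $g_{i\omega}$ computed from $f_n$. By (3.2), it is a martingale difference with bounded entries. The displays above, with $\omega=0$ for the $m_l$, show that up to a negligible term
$$\sqrt n\,m(\vartheta_n+h/\sqrt n)=n^{-1/2}\sum_t\Psi_{nt}-Dh. \tag{A.6}$$

At the same parameter value, $n^{-1}\sum|\hat\Psi_t-\Psi_{nt}|^2$ is negligible by (A.5). The matrix $n^{-1}\sum\Psi_{nt}\Psi_{nt}^\top$ differs negligibly from its compensator. That compensator differs negligibly from $\Omega$, by the convergence of $\pi_n$ and $f_n$.

Only boundedly many grid points lie within $L/\sqrt n$ of $\vartheta_n$. By Step 1, these estimates therefore hold in probability at $\tilde\vartheta_n$ and its grid neighbours. So $\hat D-D$, $\hat\Omega-\Omega$ and the remainder in (A.6) at $h=\tilde h$ are all $o_p(K^{-a})$, for every $a$.

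*Step 3: the information.* Put $W=(\Omega+K^{-1}\mathrm{Id})^{-1}$ and $\mathcal I_K=D^\top WD$. Then
$$h^\top\mathcal I_Kh=\sup_x\{2E(x^\top\Psi S_h)-E(x^\top\Psi)^2-|x|^2/K\}.$$
As $K\to\infty$, this increases to $\sup_\varphi\{2E\varphi S_h-E\varphi^2\}$, where $\varphi$ ranges over the span of all the entries.

By Lemma 3.1(i), for each $\omega$ the $u_j$ have dense span in complex $L^2(\pi)$, and some $\pi u_l$ is nonzero. The map $u\mapsto(\pi u_l)u-(\pi u)u_l$ is continuous and onto the mean-zero subspace $L_0^2(\pi)$. Since $g_{i\omega}$ is continuous in $\omega$, the closed span of the entries is
$$\{L^2_0(\pi)\otimes\mathcal G\}\oplus\mathbb Rg_0.$$
For $\delta\in\mathcal L$, the projection of $S_h$ on this space is
$$\delta^\top(X-\bar X)\psi_*+\{f(0)\delta^\top\bar X-b\}g_0/\lambda_0,$$
and its squared norm is $\mathcal I(h)$.

Conversely, if the supremum is finite, then $w\mapsto\pi(w\delta^\top X)$ is $L^2$-bounded on the span of the $w_l$. The Riesz theorem and Lemma 3.1(i) then give $\delta\in\mathcal L$. Thus $h^\top\mathcal I_Kh\uparrow\mathcal I(h)$ for every $h$. The limit is positive for $h\ne0$, so $\mathcal I_K\ge\mathcal I_{K_0}>0$ after enlarging $K_0$.

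The vectors $h_K=\mathcal I_K^{-1}a$ are bounded. For $L\le K$ we have $a^\top\mathcal I_K^{-1}a\le2a^\top h_K-h_K^\top\mathcal I_Lh_K$. Pass to a convergent subsequence and then let $L\to\infty$. This gives $\limsup_K a^\top\mathcal I_K^{-1}a\le a^\top Va$.

Put $B=\mathcal I_K^{-1}D^\top W$ and $V_K=B\Omega B^\top\le\mathcal I_K^{-1}$. The function $\varphi=a^\top B\Psi$ satisfies $E\varphi S_h=a^\top h$. Hence $2a^\top h-\mathcal I(h)\le a^\top V_Ka$, that is, $V\le V_K$. It follows that $V_K\to V$.

*Step 4: conclusion.* The norms of $W$ and $\hat W$ are at most $K$, and $\mathcal I_K^{-1}$ is bounded. So $B$ has norm polynomial in $K$, and $\hat B-B=o_p(K^{-a})$ for every $a$. Since $BD=\mathrm{Id}$, (3.4) and (A.6) give
$$\sqrt n(\hat\vartheta_n-\vartheta_n)=n^{-1/2}\sum_tB\Psi_{nt}+o_p(1).$$
The martingale increments tend to zero uniformly, and their total conditional covariance is $V_K+o_p(1)$. The martingale central limit theorem proves both parts. The same estimates give $\hat B\hat\Omega\hat B^\top=V_K+o_p(1)$. ∎

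*Proof of Corollary 5.1.* In the notation of Theorems 6.1 and 6.2 of SDL, put $U=(\tilde H_t^\top,\tilde h_t)^\top$. Their covariances are the diagonal blocks of $\lambda_0\pi(UU^\top)$. Their definitions give
$$f(0)\pi(\tilde H_tX^\top)=\mathrm{Id},\qquad\pi\tilde H_t=0,\qquad\pi(\tilde h_tX)=0,\qquad\pi\tilde h_t=-1.$$
Thus $\pi[U\{f(0)\delta^\top X-b\}]=h$, and
$$2a^\top h\le\lambda_0\,\pi[(a^\top U)^2]+\pi[\{f(0)\delta^\top X-b\}^2]/\lambda_0.$$
The last term is (4.1) with $J_0$ in place of $J$. So $\lambda_0\pi(UU^\top)$ dominates (4.2) with the same replacement. ∎

### A.5. Proof of Theorem 6.1

By Theorem 5.1(i) and a subsequence argument, the maximal risk of $\hat\vartheta_n$ with fixed $K$ tends to $\int\ell\,dN(0,V_K)$ as $n\to\infty$ and then $\rho\downarrow0$. Letting $K\to\infty$ gives the upper bound. For the lower bound, fix $\rho>0$.

*Step 1: a rare multiplier.* For small $\epsilon$ we construct a discrete $\Lambda$, independent of $\eta$ and bounded away from zero, and a bounded function $r$ with $Er(\Lambda)=0$. As $\epsilon\to0$, they will satisfy
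$$E\{(1+\Lambda^{-2}+\Lambda^\beta)1(\Lambda\ne1)\}\to0,\qquad J_\epsilon:=E\big[E\{\psi(\eta)/\Lambda-r(\Lambda)\mid\Lambda\eta\}^2\big]\to J. \tag{A.7}$$
If $f$ is symmetric, take $\Lambda=1$, $r=0$ and $\beta=\alpha$.

Otherwise, Theorem 4.1 gives finitely many distinct $c_i$ and real $\mu_i$ such that
$$k=(\psi-\psi_*)f-\sum_i\mu_if_{c_i}\quad\text{has}\quad\|k\|_{\mathbb K}\le\epsilon.$$
We may assume $\sum\mu_i=0$, because $E(\psi-\psi_*)=0$ and integration is continuous on $\mathbb K$.

Build the law $G$ of $\Lambda$ from three parts. Spread mass $\epsilon$ over the points $2^i$, $i\ge1$, in proportion to $2^{-2\beta i}$. Give each $c_i$ a positive mass, so small that together these masses contribute at most $\epsilon$ to the first expectation in (A.7). Put the remaining mass at one. The first limit in (A.7) then holds. Set $r(c_i)=\mu_i/G\{c_i\}$, and $r=0$ elsewhere.

Let $f_G=\int f_c\,G(dc)$. Using the smallest $2^i\ge|x|$, and the positivity of $f$ on $[-1,1]$, we get
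$$f_G(x)\ge C^{-1}\epsilon(1+|x|^{1+2\beta})^{-1},\qquad f_G\ge(1-2\epsilon)f.$$
Now $J_\epsilon$ is the squared norm, in $L^2(dx/f_G)$, of
$$-f_G'-\sum_i\mu_if_{c_i}=\psi_*f+k+(f'-f_G').$$
The first term has squared norm tending to $J$, by dominated convergence. The second has squared norm at most $C\epsilon$. The third equals $P(\Lambda\ne1)f'-\int_{c\ne1}f_c'\,dG$. Its norm tends to zero, since Cauchy–Schwarz gives
$$\int\Big(\int_{c\ne1}f_c'\,dG\Big)^2\frac{dx}{f_G}\le I\int_{c\ne1}c^{-2}dG.$$
This proves (A.7).

*Step 2: a base process.* Take $2\gamma=\min(\alpha,\beta)$ and put
$$L_t(s)=\max\{1/q_*,\ |\Pi Z_{t-1}(s)|/\sigma_t(s)\}.$$
This variable is square integrable when $s$ is uniform. The stationary reference process solves (A.1) with $v_t=\sigma_t(s)$, $q_t=1/L_t(s)$ and $e_t=\eta_t$.

For $j=1,2,\dots$, choose bounded Lipschitz functions $v^{(j)}\ge\underline\sigma$ and $L^{(j)}\ge1/q_*$ of $s$ and finitely many past innovations. We require $v^{(j)}\to\sigma$ in $L^{2\gamma}$ and $L^{(j)}\to L$ in $L^2$, jointly over $s$ and the innovations. Then choose $\epsilon=\epsilon_j\to0$ so fast that both limits persist when the functions are evaluated at past values of $e_t=\Lambda_t\eta_t$.

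Consider (A.1) with these inputs and $q=1/L^{(j)}$. By (A.2), integrated over $s$, its stationary solution $(\varsigma_t,Y_t)$ converges in probability to the reference one. Let $\pi^{(j)}$ be the law of $(s,\log(\varsigma_0\Lambda_0),y_{-1},\dots)$. Then $\pi^{(j)}\to\pi$ weakly.

For $\delta\in\mathcal L$, put $x_t=\delta^\top Z_{t-1}/\varsigma_t$. We have $|x_t|\le|\delta|L_t^{(j)}$, and the squares of these bounds are uniformly integrable in $j$. Hence, for the stationary solution with $s$ uniform,
$$x_0\to\delta^\top X\quad\text{in }L^2. \tag{A.8}$$

Fix $j$ so large that $d(\pi^{(j)},\pi)<\rho/2$ and $E\Lambda^{-2}<2$. Write $\bar x=Ex_0$.

*Step 3: a local experiment.* Set $y_t=e_t=0$ for $t\le0$. For any observed path, define $\varsigma_t$ by (A.1) with $s=t/n$, and put $e_t=(y_t-Z_{t-1}^\top\theta_0)/\varsigma_t$, recursively. Then $\varsigma_t$ and $x_t$ are functions of the observed past, $x_t$ is bounded, and $(y_t)\leftrightarrow(e_t)$ is a bijection.

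For $h\in\mathcal L\times\mathbb R$, the function
$$a_h^\circ=-(\delta^\top\bar X)\psi+\{f(0)\delta^\top\bar X-b\}g_0/\lambda_0$$
satisfies $Ea_h^\circ=0$ and $Ea_h^\circ g_0=-b$. Choose $a_h$, linear in $h$, bounded and with bounded derivative, that meets both constraints and is within $|h|/j$ of $a_h^\circ$ in $L^2(f)$. This is possible because a dense subspace remains dense under finitely many continuous linear constraints.

Define the law $Q_{n,h}$ by
$$y_t=Z_{t-1}^\top(\theta_0+\delta/\sqrt n)+\varsigma_t\Lambda_t\eta_t.$$
The $\eta_t$ are i.i.d. with density $(1+a_h/\sqrt n)f$. Given the past, $\Lambda_t$ is independent of $\eta_t$ and has law
$$\{1-(x_t-\bar x)r(c)/\sqrt n\}\,G(dc). \tag{A.9}$$
The parameter of this model is exactly $\vartheta_0+h/\sqrt n$, and $e_t=x_t/\sqrt n+\Lambda_t\eta_t$.

With respect to $G(dc)\,de$, the conditional density of $(\Lambda_t,e_t)$ is
$$\{1-u_2r(c)\}\Big\{1+a_{u_3}\Big(\frac{e-u_1}c\Big)\Big\}f_c(e-u_1),\qquad u=(x_t,\ x_t-\bar x,\ h)/\sqrt n.$$
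This finite-dimensional family is differentiable in quadratic mean at $u=0$. Indeed, $I<\infty$, the functions $r$, $a_h$ and $a_h'$ are bounded, and $c$ is bounded below. The marginal family for $e_t$ inherits this property, and its score is the conditional expectation of the joint score (Le Cam and Yang, 1988).

We use the following standard fact (Swensen, 1985). Suppose that such a family is evaluated at bounded predictable multiples of $n^{-1/2}$, linear in $h$. If the average conditional variance of the score converges in probability to a constant under $h=0$, then the experiment is locally asymptotically normal (LAN), with that limit as its information.

Under $Q_{n,0}$ the required convergence follows from Lemma A.1, applied after the finitely many steps affected by the starting values. So the experiments based on $(\Lambda_t,y_t)$ and on $(y_t)$ alone are both LAN. The latter has information
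$$\mathcal I^{(j)}(h)=J_{\epsilon_j}\operatorname{Var}(x_0)+E\big[E\{\bar x\psi(\eta)/\Lambda+a_h(\eta)\mid\Lambda\eta\}^2\big].$$
As $j\to\infty$, the variable inside the braces converges in $L^2$ to $\{f(0)\delta^\top\bar X-b\}g_0(\eta)/\lambda_0$, and $g_0(\eta)=g_0(\Lambda\eta)$. With (A.7) and (A.8), this gives $\mathcal I^{(j)}\to\mathcal I$ on $\mathcal L\times\mathbb R$.

For large $j$, let $V^{(j)}$ be the inverse of $\mathcal I^{(j)}$ on that subspace, extended by zero. Then $V^{(j)}\to V$. The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) gives, for any estimators $T_n$,
$$\sup_{H\text{ finite}}\liminf_n\max_{h\in H}E_{Q_{n,h}}\ell\{\sqrt n(T_n-\vartheta_0)-h\}\ge\int\ell\,dN(0,V^{(j)}). \tag{A.10}$$

*Step 4: removal of the randomization.* Let $U=(U_i)_{i\in\mathbb Z}$ be i.i.d. uniform variables, independent of the innovations. Generate $\Lambda_t$ as the quantile of (A.9) at level $U_{\lfloor n^3e_{t-1}\rfloor}$. For fixed $U$, this defines a model $P_U$ whose volatility $\varsigma_t\Lambda_t$ is a nonrandom function of the observed past.

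Until an index of $U$ is used twice, the mixture of the $P_U$ evolves exactly as $Q_{n,h}$. Under $Q_{n,h}$ the conditional densities of $e_t$ are bounded, so a repetition has probability $O(n^2\cdot n^{-3})$. The two laws of $(\Lambda_t,y_t)_{t\le n}$ are therefore within $O(1/n)$ in total variation.

The bounded variables $d(\pi_n,\pi^{(j)})$ and $|n^{-1}\sum\Lambda_t^{-2}-E\Lambda^{-2}|$ tend to zero in $Q_{n,0}$-probability. By contiguity they do so under $Q_{n,h}$, and hence under the mixture. Markov's inequality and $\varsigma_t\ge\underline\sigma$ now show that $P_U\in\mathcal N_n(\rho)$ outside a set of $U$ of vanishing probability.

Since $\ell$ is bounded, the maximal risk over these $P_U$ is at least the risk under $Q_{n,h}$, less $o(1)$. Apply (A.10) and let $j\to\infty$. ∎

### A.6. Proof of Theorem 7.1

(i) A common zero of $M_+$ and $M_-$ is a zero of
$$\mathcal W(z)=M_+(z+1)M_-(z)+M_-(z+1)M_+(z)=\iint_{x,y>0}(xy)^z(x+y)f(x)f(-y)\,dx\,dy.$$
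The change of variables $u=xy$, $v=x-y$ maps the quadrant onto $(0,\infty)\times\mathbb R$ and has Jacobian $x+y$. For $N(a,1)$ it gives $\mathcal W(z)=f(0)\Gamma(z+1)$.

For a Student law shifted by $a$, put $w=v-2a$ and use
$$\{\nu+(x-a)^2\}\{\nu+(y+a)^2\}=(\nu+a^2+u+aw)^2+\nu w^2.$$
By homogeneity, integration over $w$ leaves a multiple of $(\nu+a^2+u)^{-\nu}$. For $\nu>1$ and $-1<\operatorname{Re}z<\nu-1$, this gives
$$\mathcal W(z)\propto(\nu+a^2)^z\,\Gamma(z+1)\Gamma(\nu-1-z).$$
Neither expression has a zero, so any small $\beta$ works.

For the Cauchy law, rescale so that $f(x)=\pi^{-1}\operatorname{Im}(x-\zeta)^{-1}$, with $\zeta=e^{i\varphi}$ and $\varphi=\pi\tau_0$. Then $M_-(z)=\sin(\varphi z)/\sin(\pi z)$, which has no zero for $|\operatorname{Re}z|<1$. So Assumption 4.1 holds with $\beta=1/2$.

(ii) The usual Cauchy location and scale scores are orthogonal and have equal norms. The score $\psi_s$ combines them with coefficients $\cos\varphi$ and $\sin\varphi$. Hence $J_1=I\sin^2\varphi$.

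Here $\mathbb K=L^2(dx/f)$, with equivalent norms. By Theorem 4.1, $J$ is the infimum of $\int k^2/f$ over the functions $k=-f'-\sum_j\mu_j(f_{c_j}-f)$. Each of them has the form
$$k(x)=\frac1\pi\operatorname{Im}\frac{R(x)}{x-\zeta},\qquad R(x)=\frac1{x-\zeta}-\zeta\sum_j\frac{b_j\sqrt{c_j}}{x-c_j\zeta},$$
where the $b_j=\mu_j(c_j-1)/\sqrt{c_j}$ are arbitrary real numbers. Closing the contour in the lower half-plane shows that $\int R^2(x-\bar\zeta)/(x-\zeta)\,dx=0$. Therefore
$$\int k^2/f=(2\pi\sin\varphi)^{-1}\int|R|^2.$$

By residues and the Fourier transform of $1/\cosh$,
$$\int\frac{\sqrt{cc'}\,dx}{(x-c\zeta)(x-c'\bar\zeta)}=\pi\int(c/c')^{i\omega}p(\omega)\,d\omega,\qquad p(\omega)=\frac{e^{(\pi-2\varphi)\omega}}{\cosh(\pi\omega)}.$$
Consequently,
$$\frac JI=\inf_T\frac{\int|1-\zeta T(\omega)|^2p(\omega)\,d\omega}{\int p(\omega)\,d\omega},\qquad T(\omega)=\sum_jb_jc_j^{i\omega}.$$

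These sums are dense, in $L^2(\{p(\omega)+p(-\omega)\}d\omega)$, among the functions with $T(-\omega)=\overline{T(\omega)}$. We may therefore minimize separately for each $\omega>0$:
$$\min_{T\in\mathbb C}\{p(\omega)|\bar\zeta-T|^2+p(-\omega)|\zeta-T|^2\}=\frac{2\sin^2\varphi}{\cosh(\pi\omega)\cosh\{(\pi-2\varphi)\omega\}}.$$
Integrating over $\omega>0$ and dividing by $\int p=1/\sin\varphi$ gives the formula.

(iii) As in Section A.3, $g_1\in\mathcal G$, and (A.3) gives $Eg_1\psi=\mathcal W(0)=f(0)$. This proves the lower bound.

Let $H_k$ be the Hermite polynomials in $x-a$, so that $EH_k^2=k!$ and $\psi=H_1$. Differentiate $\int g_{i\omega}f_c=0$ once and twice at $c=1$. This shows that $\mathcal G$ is orthogonal to
$$\psi_s=aH_1+H_2\qquad\text{and}\qquad(a^2+1)H_2+2aH_3+H_4.$$
The squared distance from $H_1$ to the span of the first function is $2/(2+a^2)=J_1$. Its squared distance to the span of both is $24/(a^4+13a^2+24)$, which bounds $J$. ∎
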